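\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bx}{\mathbb{X}}
\newcommand{\bu}{\mathbb{U}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\dx}{d_{\bx}}
\newcommand{\dw}{d_{\mathcal{W}_1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\spn}{sp}
\newcommand{\para}[1]{\vspace{1.2ex}\noindent\textbf{\textit{#1}}\quad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
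\numberwithin{equation}{section}

\begin{document}

\title[Second-Order Robustness in Wasserstein Regular MDPs]
{Second-Order Robustness to Model Approximation and Fast Learning Rates for Almost Every Cost in Wasserstein Regular MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou, Song and Y\"uksel bounded the loss from applying an optimal policy of an approximate Markov decision process to the true one by a multiple of the model error $\Delta$. This error is measured in the sup norm for costs and in the Wasserstein-1 distance for kernels. We show that, with finitely many actions, the exponent doubles for almost every Lipschitz cost. For every Wasserstein regular kernel on a finite-dimensional state space, deterministic kernels included, the discounted loss from a given initial law is $O(\Delta^{q})$ for all $q<2$, uniformly over all approximate models. For atomless kernels on a compact space it is $O(\Delta^2)$. Both results extend to the average cost under minorization, and the second also holds without any ergodicity assumption if the kernel is continuous in total variation. No margin, convexity or differentiability is assumed. The exponent $2$ is optimal, and exceptional costs exist. As applications, we square the known rates for state quantization, model learning and noise estimation.
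\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the loss incurred when a policy that is optimal for an approximate model is run on the true system. The main results of Zhou, Song and Y\"uksel \cite{ZSY} bound this loss linearly in the model error. For linear quadratic control the loss is known to be of second order \cite{MTR}. We show that second order is also the typical behavior in the nonsmooth setting of \cite{ZSY} when the action set is finite. The policy and the measure of model error are the same as in \cite{ZSY}.

\subsection{Preliminaries on Markov Decision Processes}
The state space $(\bx,\dx)$ is Polish. The action space $\bu$ is finite, with $K\ge2$ elements, except in Theorem \ref{thm:lower}(c). A \emph{model} $(\ct,c)$ consists of a controlled transition kernel $\ct(dy|x,u)$ and a bounded measurable cost $c(x,u)$, of arbitrary sign. By a \emph{policy} we mean a measurable map $\gamma:\bx\to\bu$. The two performance criteria are
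\begin{align*}
J_\beta(c,\ct,\gamma)(x)&=\Exp^{\gamma}_x\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad \beta\in(0,1),\\
J_\infty(c,\ct,\gamma)(x)&=\limsup_{N\to\infty}\frac1N\Exp^{\gamma}_x\sum_{t<N}c(X_t,U_t).
\end{align*}
Their infima over all admissible, possibly history-dependent, controls are denoted by $J^*_\beta(c,\ct)$ and $J^*_\infty(c,\ct)$.

We write $\nu(v)=\int v\,d\nu$, $\ct v(x,u)=\int v(y)\ct(dy|x,u)$ and $\ct_\gamma v(x)=\ct v(x,\gamma(x))$. We also put $\spn(v)=\sup v-\inf v$ and $H=1/(1-\beta)$. As in \cite{ZSY}, two kernels are compared through
\[
d_v(\ct,\cs)=\|\ct v-\cs v\|_\infty,\qquad
\dw(\ct,\cs)=\sup_{x,u}\mathcal W_1\bigl(\ct(\cdot|x,u),\cs(\cdot|x,u)\bigr).
\]
These satisfy $d_v\le\|v\|_{\Lip}\dw$.

\subsection{Problem, Organization, and Contributions}
Fix a reference model $(\ct,c)$ and an initial law $\nu$, which may be a point mass. The \emph{robustness errors} of a policy $\gamma$ are
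\[
\cE_\beta(\gamma)=\nu\bigl(J_\beta(c,\ct,\gamma)-J_\beta^*(c,\ct)\bigr),\qquad
\cE_\infty(\gamma)=\bigl\|J_\infty(c,\ct,\gamma)-J^*_\infty(c,\ct)\bigr\|_\infty .
\]
Let $\hat\gamma$ be optimal for an approximate model $(\cs,\hat c)$. The first bound of \cite[Theorem 2.7]{ZSY} is
\begin{equation}\label{eq:old}
\bigl\|J_\beta(c,\ct,\hat\gamma)-J^*_\beta(c,\ct)\bigr\|_\infty
\le 2H^2\bigl(\|c-\hat c\|_\infty+\beta\,d_{J^*_\beta(c,\ct)}(\ct,\cs)\bigr).
\end{equation}
The other bounds of that theorem are also linear in the model error, as are the average-cost bounds in \cite[Theorems 2.8 and 2.9]{ZSY}. We ask for the true exponent when the reference model is typical and the approximate model is arbitrary.

\para{Organization of the paper.} Section \ref{sec:main} proves the upper and lower bounds. Section \ref{sec:learn} applies them to quantization and model learning, and Section \ref{sec:noise} to noise estimation. The appendix contains two technical proofs.

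\para{Contributions.} Below, $\Delta$ stands for the model error, and ``almost every'' is meant in the sense of Definition \ref{def:ae}.
\begin{itemize}
\item[(i)] For every Wasserstein regular kernel on a finite-dimensional space and almost every Lipschitz cost, $\cE_\beta(\hat\gamma)=O(\Delta^q)$ for all $q<2$ (Theorem \ref{thm:main}). The constant and the exceptional set do not depend on the approximate model. For atomless kernels on any compact space, one can take $q=2$ (Theorem \ref{thm:atomless}).
\item[(ii)] The same bounds hold for $\cE_\infty$ under minorization (Theorem \ref{thm:minor}). For atomless kernels that are continuous in total variation, the quadratic bound holds with no minorization or ergodicity assumption (Theorem \ref{thm:tv}).
\item[(iii)] The exponent $2$ cannot be increased. Moreover, no exponent above $1$ is possible if one asks for every cost, for a connected action space, or for a discounted bound that is uniform in the initial state (Theorem \ref{thm:lower}).
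\item[(iv)] For almost every cost, the quantization rate improves from $\delta_M$ to $\delta_M^{2-o(1)}$, and the noise estimation rate from $n^{-1/2}$ to $n^{-1+o(1)}$. For the kernels in (ii), the latter rate is attained under the average cost as well. Under that criterion, \cite{ZSY} left open whether even $n^{-1/2}$ is attainable.
\end{itemize}

\subsection{Literature Review}

\mbox{}

\para{Robustness to model approximation.} Continuity and robustness with respect to the kernel are studied in \cite{Muller,KY}. Quantitative bounds appear in \cite{BMNO,KSY,ZSY}, among other places, and are of first order in the model error. The passage from a value error to a policy loss in Lemma \ref{lem:greedy} is classical \cite{SY}.

\para{Fast rates.} Faster rates are known under additional hypotheses on the optimal solution. Farahmand \cite{Far} and Hu, Kallus and Uehara \cite{HKU} assume a margin condition, adapted from classification \cite{AT}, which limits the probability of small action gaps. See \cite{Kol} for a recent use of such a condition. For continuous actions, stability or growth conditions play the same role \cite{DW,WBG}.

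The closest work is \cite{HKU}. It shows that margin exponent $\alpha$ raises the estimation rate to the power $1+\alpha$. It verifies $\alpha=1$ when the state laws have bounded densities and the optimal $Q$-function is linear, or has action differences with a directional derivative bounded away from zero. It also suggests, as a heuristic, that $\alpha=1$ is generic on continuous state spaces. Estimate \eqref{eq:margin} below proves a first-passage version of that heuristic, for every $\alpha<1$, without densities or derivatives. We know of no earlier result of this kind for Wasserstein regular models.

\para{Random perturbations and genericity.} Breaking ties by random costs goes back to the isolation lemma \cite{MVV} and is central in smoothed analysis \cite{BV}. For finite MDPs, \cite{LWCC} perturbs each state-action pair independently. That is not possible here, because the perturbation has to be Lipschitz. Almost everywhere twice differentiability of convex functions is a known source of generic quadratic growth \cite{BDL}. From ergodic optimization we borrow the generic uniqueness of minimizing measures \cite{Mane,Morris} and the use of multiscale random series \cite{BZ}. Lemma \ref{lem:hash} uses fingerprinting modulo primes \cite{KR}. The main new step is the recursion across scales \eqref{eq:recursion}.

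\subsection{Regularity and Genericity}
The following assumption is the kernel part of Wasserstein regularity in \cite{ZSY}. It is imposed on the reference kernel throughout.

\begin{assumption}\label{as:W}
Each $\ct(\cdot|x,u)$ has a finite first moment, and
\[
\mathcal W_1\bigl(\ct(\cdot|x,u),\ct(\cdot|y,u)\bigr)\le\lambda\,\dx(x,y)\quad\text{for all }x,y,u.
\]
Here $\beta\lambda<1$ under the discounted criterion and $\lambda<1$ under the average criterion. The law $\nu$ has a finite first moment.
\end{assumption}

Each upper bound uses one of the next two assumptions.

\begin{assumption}[Finite dimension]\label{as:dim}
There are $C_0,d<\infty$ such that, for $0<r\le R$, every $r$-separated subset of a closed ball of radius $R$ has at most $C_0(R/r)^d$ points.
\end{assumption}

This holds for every closed subset of $\bR^d$, bounded or not.

\begin{assumption}[No atoms]\label{as:atom}
$\bx$ is compact and each $\ct(\cdot|x,u)$ is atomless.
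\end{assumption}

Let $\cL$ be the Banach space of bounded costs that are Lipschitz in $x$. Its norm is $\|c\|_\infty+\|c\|_{\Lip}$, where $\|c\|_{\Lip}=\max_u\|c(\cdot,u)\|_{\Lip}$. We use the standard extension of ``Lebesgue almost every'' to infinite dimensions, known as prevalence \cite{HSY}.

\begin{definition}\label{def:ae}
A property holds for \emph{almost every} cost if it holds on a Borel set $E\subset\cL$ for which there is a random element $\xi$ of $\cL$, with compactly supported law, such that $\mathbb P(c_0+\xi\in E)=1$ for every $c_0\in\cL$.
\end{definition}

Such sets are dense, and in finite dimensions they are exactly the Borel sets of full Lebesgue measure \cite{HSY}.

\section{Second-Order Robustness to Model Approximation}\label{sec:main}

Subsection \ref{sub:oe} reduces the problem to the chance of meeting a near tie between two actions. Subsection \ref{sub:diff} studies second differences of the optimal value with respect to the cost. Subsection \ref{sub:bounds} combines the two: near ties force large second differences, which a concave function can have only rarely. Subsection \ref{sub:lower} gives the lower bounds.

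\subsection{Optimality Equations and Near Ties}\label{sub:oe}
Consider the discounted criterion and put
\[
V_c=J^*_\beta(c,\ct),\qquad Q_c=c+\beta\ct V_c,\qquad A_c=Q_c-V_c .
\]
Since $\bu$ is finite, $V_c$ is the unique bounded measurable solution of $V_c=\min_uQ_c$. Thus $A_c\ge0$, and a policy is optimal if and only if it selects zeros of $A_c$. These facts hold for any model. For $c\in\cL$, the functions $V_c$ and $Q_c(\cdot,u)$ are Lipschitz with constant $\|c\|_{\Lip}/(1-\beta\lambda)$ \cite[Lemma 2.3]{ZSY}.

Call $\gamma$ \emph{$s$-greedy} for $c$ if $A_c(x,\gamma(x))\le s$ for all $x$. Subtracting the fixed point equations gives
\begin{equation}\label{eq:pdl}
R_c^\gamma(x):=J_\beta(c,\ct,\gamma)(x)-V_c(x)=\Exp^\gamma_x\sum_{t\ge0}\beta^tA_c(X_t,U_t).
\end{equation}
In particular, $0\le R^\gamma_c\le Hs$ for every $s$-greedy $\gamma$.

\begin{definition}\label{def:order}
The cost $c$ has \emph{order} $q$, with constant $C$, if for every $s>0$ the robustness error of every $s$-greedy policy is at most $Cs^q$.
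\end{definition}

For an approximate model $(\cs,\hat c)$, let $\hat V=J^*_\beta(\hat c,\cs)$ and
\[
\Delta=\|c-\hat c\|_\infty+\beta\min\{d_{V_c}(\ct,\cs),\,d_{\hat V}(\ct,\cs)\}.
\]

\begin{lemma}\label{lem:greedy}
Every optimal policy $\hat\gamma$ of $(\cs,\hat c)$ is $2H\Delta$-greedy for $c$.
\end{lemma}
\begin{proof}
Let $\hat Q=\hat c+\beta\cs\hat V$. Then $\|V_c-\hat V\|_\infty\le\|Q_c-\hat Q\|_\infty$ and
\[
Q_c-\hat Q=c-\hat c+\beta(\ct-\cs)V_c+\beta\cs(V_c-\hat V).
\]
This identity, and the one obtained by exchanging the models, give $\|Q_c-\hat Q\|_\infty\le H\Delta$. The claim follows because $\hat\gamma(x)$ minimizes $\hat Q(x,\cdot)$.
\end{proof}

Every cost has order $1$, and this is the content of \eqref{eq:old}. To do better, define the set of near ties
\[
G_s(c)=\{x:\ A_c(x,u)\le s\text{ for at least two actions }u\}.
\]
Let $\tau_s\ge0$ be its hitting time. All $s$-greedy policies, the optimal ones among them, coincide outside $G_s(c)$. They therefore give the same value to
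\[
p_c(s)=\Exp_\nu[\beta^{\tau_s}]\in[0,1],\qquad\text{where }\beta^\infty=0.
\]
This function is nondecreasing in $s$. It is Borel in $c$ by Appendix \ref{app:meas}.

\begin{lemma}\label{lem:passage}
If $\gamma,\gamma'$ are $s$-greedy for $c$ and $f$ is any cost, then $W=J_\beta(f,\ct,\gamma)-J_\beta(f,\ct,\gamma')$ satisfies $|\nu(W)|\le p_c(s)\|W\|_\infty$. In particular,
\begin{equation}\label{eq:passage}
\cE_\beta(\gamma)\le p_c(s)\,\|R^\gamma_c\|_\infty\le Hs\,p_c(s).
\end{equation}
\end{lemma}
\begin{proof}
The policies agree before $\tau_s$. By the strong Markov property, $\nu(W)=\Exp_\nu[\beta^{\tau_s}W(X_{\tau_s})]$. For \eqref{eq:passage}, take $f=c$ and let $\gamma'$ be optimal.
\end{proof}

\subsection{Second Differences of Optimal Value Functions in the Cost}\label{sub:diff}
The map $c\mapsto V_c(x)$ is an infimum of linear maps, so it is concave. Hence, for $\phi\in\cL$ and $\zeta>0$,
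\[
D_\zeta^\phi[c]:=2V_c-V_{c+\zeta\phi}-V_{c-\zeta\phi}\ge0 .
\]

\begin{lemma}\label{lem:average}
\textbf{(a).} For every $s>0$, we have $\Exp_\nu\bigl[\beta^{\tau_s}D^\phi_\zeta[c](X_{\tau_s})\bigr]\le\nu(D^\phi_\zeta[c])$ under an optimal policy for $c$.

\noindent\textbf{(b).} Let $0\le\phi\le1$ and $c_\theta=c+\theta\phi$, where $\theta$ is uniform on $[0,a]$. Then
\[
\Exp\,\nu(D^\phi_\zeta[c_\theta])\le\frac{H\zeta^2}{a}\;\Exp\,p_{c_\theta}\bigl(2H(a+\zeta)\bigr).
\]
\end{lemma}
\begin{proof}
(a) Let $\gamma$ be optimal for $c$ and write $D=D^\phi_\zeta[c]$. Inserting the action $\gamma(x)$ in the optimality equations of $c\pm\zeta\phi$ gives $D\ge\beta\ct_\gamma D$. So $\beta^tD(X_t)$ is a nonnegative supermartingale, and optional stopping applies.

(b) For $\theta\in\bR$, let $\gamma_\theta$ be optimal for $c_\theta$. The concave function $F(\theta)=\nu(V_{c_\theta})$ has the supergradient $f(\theta)=\nu(J_\beta(\phi,\ct,\gamma_\theta))$. With $F_\zeta(\theta)=F(\theta+\zeta)-F(\theta)$,
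\[
\int_0^a\nu(D^\phi_\zeta[c_\theta])\,d\theta
=\int_0^a\bigl(F_\zeta(\theta-\zeta)-F_\zeta(\theta)\bigr)d\theta
=\int_{-\zeta}^0F_\zeta-\int_{a-\zeta}^aF_\zeta
\le\zeta^2\bigl(f(-\zeta)-f(a+\zeta)\bigr).
\]
Fix any $\theta\in[0,a]$. By Lemma \ref{lem:greedy} with $\cs=\ct$, both $\gamma_{-\zeta}$ and $\gamma_{a+\zeta}$ are $2H(a+\zeta)$-greedy for $c_\theta$. Since $0\le J_\beta(\phi,\ct,\cdot)\le H$, Lemma \ref{lem:passage} yields
\[
f(-\zeta)-f(a+\zeta)\le H\,p_{c_\theta}\bigl(2H(a+\zeta)\bigr).
\]
Averaging this over $\theta$ finishes the proof.
\end{proof}

The factor $p_{c_\theta}$ in part (b) is what will allow us to iterate across scales. The remaining lemmas of this subsection are used for atomless kernels.

\begin{lemma}\label{lem:ae}
Let $F:\cL\to\bR$ be concave and Lipschitz, and let $\Phi\subset\cL$ be countable. For almost every $c$,
\begin{equation}\label{eq:twice}
\sup_{\zeta>0}\zeta^{-2}\bigl(2F(c)-F(c+\zeta\phi)-F(c-\zeta\phi)\bigr)<\infty\quad\text{for all }\phi\in\Phi .
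\end{equation}
\end{lemma}
\begin{proof}
Each supremum is lower semicontinuous in $c$, so \eqref{eq:twice} defines a Borel set. Let $\xi=\sum_\phi a_\phi Z_\phi\phi$, where the $Z_\phi$ are independent and uniform on $[0,1]$, $a_\phi>0$, and $\sum_\phi a_\phi\|\phi\|_{\cL}<\infty$. As a continuous image of a compact cube, $\xi$ has compactly supported law.

Fix $c_0$ and $\phi$, and condition on the other coefficients. Then $F(c_0+\xi)$ is a concave function of $Z_\phi$. Its right derivative is monotone, and hence differentiable almost everywhere. At such points the second difference is $O(\zeta^2)$ as $\zeta\to0$. The Lipschitz property covers $\zeta$ bounded away from $0$.
\end{proof}

\begin{lemma}\label{lem:bumps}
Under Assumption \ref{as:atom}, for each $\kappa>0$ there is a finite set $\Phi^\kappa\subset\cL$ with the following two properties. Each member has the form $\phi(x,u)=\psi(x)\one\{u=u_0\}$, with $0\le\psi\le1$ and $\ct\psi\le\kappa$. For each $(x,u)$, some member satisfies $\phi(x,u)=1$.
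\end{lemma}
\begin{proof}
Let $\psi_{z,r}(x)=\min\{1,(2-\dx(x,z)/r)_+\}$. As $r\downarrow0$, the continuous functions $\ct\psi_{z,r}$ decrease to $\ct(\{z\}|\cdot)=0$. By Dini's theorem, $\ct\psi_{z,r(z)}\le\kappa$ for some $r(z)>0$. Finitely many balls $B(z,r(z))$ cover $\bx$. Take the corresponding functions $\psi$ and all $u_0\in\bu$.
\end{proof}

The next lemma allows $\beta=1$, so that it serves both criteria.

\begin{lemma}\label{lem:compare}
Let $\beta\in(0,1]$, let $A:\bx\times\bu\to\bR$ satisfy $\min_uA(x,u)=0$, and let $A(x,\gamma(x))\le s$ for all $x$. Put $m=|\Phi^\kappa|$ and $\zeta=4ms$. Suppose that for each $\phi\in\Phi^\kappa$ there are bounded measurable functions $W^\phi_\pm$ and constants $b^\phi_\pm$ with
\begin{equation}\label{eq:hyp}
W^\phi_\pm+b^\phi_\pm\le A\pm\zeta\phi+\beta\ct W^\phi_\pm\ \text{ on }\bx\times\bu,
\qquad \spn(\ct W^\phi_\pm)\le\zeta/4 .
\end{equation}
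Then $Y=-\frac1m\sum_\phi(W_+^\phi+W_-^\phi)$ and $b=-\frac1m\sum_\phi(b_+^\phi+b_-^\phi)$ satisfy
\[
A(x,\gamma(x))+\beta\ct_\gamma Y(x)\le Y(x)+b\quad\text{for all }x .
\]
\end{lemma}
\begin{proof}
Fix $x$, let $u=\gamma(x)$, and set
\[
e_\phi=(W^\phi_++W^\phi_-)(x)+b^\phi_++b^\phi_--\beta\ct(W^\phi_++W^\phi_-)(x,u).
\]
We must show that $\sum_\phi e_\phi\le-mA(x,u)$. Using $u$ for both signs in \eqref{eq:hyp} gives $e_\phi\le2A(x,u)\le2s$. This settles the case $A(x,u)=0$.

Otherwise pick $u^*\ne u$ with $A(x,u^*)=0$, and pick $\phi$ with $\phi(x,u)=1$. Then $\phi(x,u^*)=0$. Using $u^*$ for the plus sign and $u$ for the minus sign gives $e_\phi\le s-\zeta+\zeta/4$ for this $\phi$. Therefore $\sum_\phi e_\phi\le2ms-3\zeta/4=-ms\le-mA(x,u)$.
\end{proof}

\subsection{Second-Order Bounds on Robustness Errors}\label{sub:bounds}

\subsubsection{Discounted-cost Criterion}
The following is our main result.

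\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:W} and \ref{as:dim} hold. Then almost every $c\in\cL$ has order $q$ for all $q\in[1,2)$. For such $c$ and $q$ there is $C<\infty$ such that, for every approximate model $(\cs,\hat c)$ and each of its optimal policies $\hat\gamma$,
\begin{equation}\label{eq:new}
\cE_\beta(\hat\gamma)\le C\Delta^q\le C\Bigl(\|c-\hat c\|_\infty+\frac{\beta\|c\|_{\Lip}}{1-\beta\lambda}\,\dw(\ct,\cs)\Bigr)^{q}.
\end{equation}
More precisely, there is a random cost $\xi\ge0$ with $\|\xi\|_{\cL}\le1$, whose law is compactly supported and depends only on $\bx$ and $\bu$, with the following property. For all $c_0\in\cL$, $\sigma>0$ and $q\in[1,2)$, the cost $c_0+\sigma\xi$ almost surely has order $q$, with a constant of finite expectation.
\end{theorem}

The difficulty is that the process may return very close to a near tie $x$. A Lipschitz perturbation that charges for an action at $x$ also charges for it at these returns, and the two effects can cancel. We will show that the returns carry appreciable mass in only a bounded number of distance ranges, and we will exploit the other ranges. This requires a family of test functions at each scale whose size is only polylogarithmic in the scale. Fix $x_0\in\bx$.

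\begin{lemma}\label{lem:hash}
Under Assumption \ref{as:dim}, for each $k\ge1$ there is a set $\Psi_k$ of $O(k^6)$ functions $\bx\to[0,1]$, each $2^k$-Lipschitz, with the following property. If $\dx(x,x_0)\le4^k$ and $\pi$ is a probability measure on $\bx$, then some $\psi\in\Psi_k$ satisfies
\[
\psi(x)=1,\qquad\int\psi(y)\one\{\dx(x,y)>3\cdot2^{-k}\}\,\pi(dy)\le\frac1k .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:hash}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: the perturbation.} Let $\Phi_k$ be the set of costs $\psi(x)\one\{u=u_0\}$ with $\psi\in\Psi_k$ and $u_0\in\bu$. With independent $Z_{k,\phi}$, uniform on $[0,1]$, define
\[
\xi=\sum_{k\ge1}a_k\sum_{\phi\in\Phi_k}Z_{k,\phi}\,\phi,\qquad a_k=\frac{2^{-k}}{4k^2|\Phi_k|}.
\]
Since $\|\phi\|_{\cL}\le2^{k+1}$ on $\Phi_k$, the series converges absolutely and $\|\xi\|_{\cL}\le\sum_k1/(2k^2)\le1$. Its law is compactly supported, as in Lemma \ref{lem:ae}.

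Fix $c_0$ and $\sigma$, and let $c=c_0+\sigma\xi$. Each $A_c(\cdot,u)$ is $2L$-Lipschitz, where $L=(\|c_0\|_{\Lip}+\sigma)/(1-\beta\lambda)$ is deterministic. We will prove that
\begin{equation}\label{eq:margin}
P(s):=\Exp\,p_c(s)=O(s^\alpha)\quad\text{for every }\alpha\in[0,1).
\end{equation}
Below, $C$ denotes deterministic constants that do not depend on $s$.

\smallskip\noindent\textbf{Step 2: one measure that controls the returns of all policies.}
Choose an integer $t_0\ge1$ with $\beta^{t_0}H\le1/4$, and put $\Lambda=t_0K^{t_0}$. Start the process at $x$ and use independent, uniformly random actions. Let $\pi_x$ be the average of the laws of $X_1,\dots,X_{t_0}$. Under any policy, the law of $X_t$ is at most $K^t$ times its law under random actions. Hence, for every policy $\gamma$ and every measurable $f:\bx\to[0,1]$,
\begin{equation}\label{eq:dom}
\Exp^\gamma_x\sum_{t\ge1}\beta^tf(X_t)\le\frac14+\Lambda\,\pi_x(f).
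\end{equation}

\smallskip\noindent\textbf{Step 3: a near tie forces a large second difference.}
Let $r\ge s$, $k\ge8\Lambda$ and $\zeta=8H(1+2L)r$. Suppose that
\begin{equation}\label{eq:light}
x\in G_s(c),\qquad\dx(x,x_0)\le4^k,\qquad\pi_x\{y:r<\dx(x,y)\le3\cdot2^{-k}\}\le\frac1{8\Lambda}.
\end{equation}
We claim that $D^\phi_\zeta[c](x)\ge\zeta/4$ for some $\phi\in\Phi_k$.

Take $u_1\neq u_2$ with $A_c(x,u_j)\le s$ for $j=1,2$. Take $\psi$ from Lemma \ref{lem:hash} with $\pi=\pi_x$, and let $\phi=\psi\one\{u=u_1\}$. Let $\gamma_j$ use $u_j$ on the closed ball of radius $r$ about $x$, and an optimal action elsewhere. Both policies are $(s+2Lr)$-greedy, so $R^{\gamma_j}_c\le\zeta/8$.

Since $\phi(x,u_1)=1$, we have $J_\beta(\phi,\ct,\gamma_1)(x)\ge1$. Under $\gamma_2$ we have $\phi(X_t,U_t)\le f(X_t)$, where $f=\psi\one\{\dx(x,\cdot)>r\}$. Here $f(x)=0$ and $\pi_x(f)\le1/(8\Lambda)+1/k\le1/(4\Lambda)$. So \eqref{eq:dom} gives $J_\beta(\phi,\ct,\gamma_2)(x)\le1/2$. Using $\gamma_1$ for $c-\zeta\phi$ and $\gamma_2$ for $c+\zeta\phi$, we obtain
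\[
V_{c-\zeta\phi}(x)\le V_c(x)+\frac\zeta8-\zeta,\qquad V_{c+\zeta\phi}(x)\le V_c(x)+\frac\zeta8+\frac\zeta2 .
\]
Adding the two inequalities proves the claim.

\smallskip\noindent\textbf{Step 4: a recursion across scales.}
Fix $\bar\alpha\in(0,1)$. Put $\eta=(1-\bar\alpha)/2$ and $I=8\Lambda$. For small $s>0$, define
\[
\chi_0=0,\qquad\chi_i=\tfrac12\eta^{I-i}\quad(1\le i\le I),\qquad r_i=s^{1-\chi_i}\quad(0\le i\le I).
\]
Then $s=r_0<r_1<\dots<r_I=s^{1/2}$ and $\chi_{i-1}\le\eta\chi_i$. For $1\le i\le I$, let $k_i$ be the integer with $r_i/6<2^{-k_i}\le r_i/3$, and let $\zeta_i=8H(1+2L)r_{i-1}$. For small $s$ we have $8\Lambda\le k_i\le C\log(1/s)$ and $4^{k_i}\ge1/s$.

For each $x$, the $I$ annuli $\{r_{i-1}<\dx(x,\cdot)\le r_i\}$ are disjoint. One of them therefore has $\pi_x$-mass at most $1/(8\Lambda)$. So every $x\in G_s(c)$ with $\dx(x,x_0)\le1/s$ satisfies \eqref{eq:light} with $(r,k)=(r_{i-1},k_i)$ for some $i$. All second differences are nonnegative, so Step 3 shows that every such $x$ satisfies
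\begin{equation}\label{eq:pointwise}
1\le\sum_{i=1}^I\frac4{\zeta_i}\sum_{\phi\in\Phi_{k_i}}D^\phi_{\zeta_i}[c](x).
\end{equation}

To handle distant states, let $w=\dx(\cdot,x_0)$. Assumption \ref{as:W} gives $\ct w(x,u)\le\lambda w(x)+\ct w(x_0,u)$. Since $\beta\lambda<1$, it follows that $\sum_t\beta^t\Exp_\nu w(X_t)\le C$, uniformly over policies. Hence
\[
\Exp_\nu\bigl[\beta^{\tau_s}\one\{w(X_{\tau_s})>1/s\}\bigr]\le Cs.
\]
Now evaluate \eqref{eq:pointwise} at $X_{\tau_s}$ and apply Lemma \ref{lem:average}(a). This gives
\[
p_c(s)\le Cs+\sum_{i=1}^I\frac4{\zeta_i}\sum_{\phi\in\Phi_{k_i}}\nu\bigl(D^\phi_{\zeta_i}[c]\bigr).
\]
In each term, condition on all coefficients except $Z_{k_i,\phi}$ and apply Lemma \ref{lem:average}(b) with $a=\sigma a_{k_i}$. We get
\[
P(s)\le Cs+\sum_{i=1}^I\frac{4H|\Phi_{k_i}|\,\zeta_i}{\sigma a_{k_i}}\,P\bigl(2H(\sigma a_{k_i}+\zeta_i)\bigr).
\]
We have $|\Phi_k|/a_k\le Ck^{14}2^k$ and $2H(\sigma a_{k_i}+\zeta_i)\le Cr_i$. Since $P$ is nondecreasing,
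\begin{equation}\label{eq:recursion}
P(s)\le Cs+C\log^{14}(1/s)\sum_{i=1}^I\frac{r_{i-1}}{r_i}\,P(Cr_i).
\end{equation}

\smallskip\noindent\textbf{Step 5: conclusion.}
Suppose that $P(s)=O(s^\alpha)$ for some $\alpha\in[0,\bar\alpha]$. The $i$th summand in \eqref{eq:recursion} is then at most a constant times $s$ to the power
\[
\chi_i-\chi_{i-1}+\alpha(1-\chi_i)=\alpha+(1-\alpha)\chi_i-\chi_{i-1}\ge\alpha+2\eta\chi_i-\eta\chi_i\ge\alpha+\eta\chi_1 .
\]
Since $\alpha+\eta\chi_1\le1$, it follows that $P(s)=O(s^{\alpha+\eta\chi_1/2})$. The gain does not depend on $\alpha$, and the hypothesis holds for $\alpha=0$. After finitely many repetitions, $P(s)=O(s^{\bar\alpha})$. This proves \eqref{eq:margin}.

For $\alpha\in[0,1)$, let $C_\alpha(c)=\sup_{s>0}s^{-\alpha}p_c(s)$. By monotonicity the supremum may be taken over rational $s$, so $C_\alpha$ is Borel. Applying \eqref{eq:margin} with a larger exponent gives
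\[
\Exp\,C_\alpha(c)\le1+\sum_{j\ge0}2^{(j+1)\alpha}P(2^{-j})<\infty .
\]
By \eqref{eq:passage}, $c$ has order $1+\alpha$ with constant $HC_\alpha(c)$. The set on which $C_\alpha<\infty$ for all rational $\alpha<1$ satisfies Definition \ref{def:ae}. Finally, \eqref{eq:new} follows from Lemma \ref{lem:greedy}.
\end{proof}

\begin{remark}
The theorem also gives information when $\beta\lambda\ge1$. Choose $\alpha\in(0,1)$ with $\beta\lambda^\alpha<1$ and replace $\dx$ by $\dx^\alpha$. By Jensen's inequality, Assumption \ref{as:W} holds with $\lambda^\alpha$. Assumption \ref{as:dim} holds with $d/\alpha$. So for almost every bounded $\alpha$-H\"older cost and all $q\in[1,2)$, the error is at most $C(\|c-\hat c\|_\infty+\dw(\ct,\cs)^\alpha)^q$.
\end{remark}

Without atoms a single scale suffices, and the exponent $2$ is attained.

\begin{theorem}\label{thm:atomless}
Suppose Assumptions \ref{as:W} and \ref{as:atom} hold. Then almost every $c\in\cL$ has order $2$, so that \eqref{eq:new} holds with $q=2$.
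\end{theorem}
\begin{proof}
Take $\kappa=1/(4H)$. Let $\gamma$ be $s$-greedy, and let $m$ and $\zeta$ be as in Lemma \ref{lem:compare}. Put $W^\phi_\pm=V_{c\pm\zeta\phi}-V_c$ and $b^\phi_\pm=0$. The optimality equations give the first part of \eqref{eq:hyp} with $A=A_c$.

For the second part, note that $0\le\pm W^\phi_\pm\le\zeta J_\beta(\phi,\ct,\gamma_\pm)$, where $\gamma_+$ is optimal for $c$ and $\gamma_-$ for $c-\zeta\phi$. Since $\ct\psi\le\kappa$, we have $\ct J_\beta(\phi,\ct,\gamma_\pm)\le\kappa H=1/4$. Thus $\spn(\ct W^\phi_\pm)\le\zeta/4$.

Iterating the conclusion of Lemma \ref{lem:compare} and using \eqref{eq:pdl}, we obtain
\[
R^\gamma_c\le Y=\frac1m\sum_{\phi\in\Phi^\kappa}D^\phi_{4ms}[c].
\]
Integrate against $\nu$ and apply Lemma \ref{lem:ae} with $F(c)=\nu(V_c)$ and $\Phi=\Phi^\kappa$.
\end{proof}

\subsubsection{Average-cost Criterion}
Let $\bT_cv=\min_u(c+\ct v)$. In both settings below, the optimality equation $g_c+h_c=\bT_ch_c$ has a solution with $h_c$ bounded and Lipschitz, and then $J^*_\infty(c,\ct)\equiv g_c$. We now put $A_c=c+\ct h_c-h_c-g_c$. Greedy policies and orders are defined as before, with this $A_c$ and with $\cE_\infty$. By telescoping,
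\begin{equation}\label{eq:avgpdl}
J_\infty(c,\ct,\gamma)(x)-g_c=\limsup_{N\to\infty}\frac1N\Exp^\gamma_x\sum_{t<N}A_c(X_t,U_t).
\end{equation}
As in \cite{ZSY}, the approximate policy comes from a \emph{canonical triplet} $(\hat g,\hat h,\hat\gamma)$. This means that $\hat h$ is bounded and measurable, $\hat g+\hat h=\min_u(\hat c+\cs\hat h)$, and $\hat\gamma$ attains the minimum.

\begin{definition}
The cost $c$ is \emph{stable} if there are $\Gamma<\infty$ and $e_0>0$ such that
\[
\spn(v-h_c)\le\Gamma\spn(\bT_cv-v)
\]
for every bounded measurable $v$ with $\spn(\bT_cv-v)\le e_0$.
\end{definition}

A kernel is \emph{minorized} with constant $\epsilon\in(0,1)$ if $\ct(\cdot|x,u)\ge\epsilon\rho$ for some probability measure $\rho$ and all $x,u$. In that case $\spn(\bT_cv-\bT_ch_c)\le(1-\epsilon)\spn(v-h_c)$. Every cost is then stable, with $\Gamma=1/\epsilon$ and $e_0=\infty$.

\begin{lemma}\label{lem:avg}
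Let $c$ be stable and of order $q$. There is $C<\infty$ such that every canonical triplet of every approximate model satisfies
\begin{equation}\label{eq:avg1}
\cE_\infty(\hat\gamma)\le C\bigl(\|c-\hat c\|_\infty+d_{\hat h}(\ct,\cs)\bigr)^q .
\end{equation}
If $\cs$ is minorized with constant $\epsilon'$, then also
\begin{equation}\label{eq:avg2}
\cE_\infty(\hat\gamma)\le C(\epsilon')^{-q}\bigl(\|c-\hat c\|_\infty+d_{h_c}(\ct,\cs)\bigr)^q .
\end{equation}
\end{lemma}
\begin{proof}
Since $\hat\gamma$ minimizes $\hat c+\cs\hat h$, it is $s$-greedy with
\[
s=\spn(c+\ct h_c-\hat c-\cs\hat h)=\spn\bigl(c-\hat c+(\ct-\cs)\hat h+\ct(h_c-\hat h)\bigr).
\]
Let $\delta=\|c-\hat c\|_\infty+d_{\hat h}(\ct,\cs)$. Then $\|\bT_c\hat h-\hat h-\hat g\|_\infty\le\delta$. If $2\delta\le e_0$, stability gives $s\le2(1+\Gamma)\delta$, and \eqref{eq:avg1} follows. If $2\delta>e_0$, it follows from $\cE_\infty\le2\|c\|_\infty$.

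For \eqref{eq:avg2}, bound the same $s$ with the two models exchanged. The approximate model is stable with $\Gamma=1/\epsilon'$ and $e_0=\infty$.
\end{proof}

The next theorem sharpens \cite[Theorem 2.8]{ZSY}.

\begin{theorem}\label{thm:minor}
Suppose Assumption \ref{as:W} holds and $\ct$ is minorized. Under Assumption \ref{as:dim}, almost every $c\in\cL$ has order $q$ for all $q\in[1,2)$. Under Assumption \ref{as:atom}, almost every $c\in\cL$ has order $q=2$. In both cases \eqref{eq:avg1} and \eqref{eq:avg2} hold with these $q$.
\end{theorem}
\begin{proof}
Let $\beta=1-\epsilon$ and $\ct'=(\ct-\epsilon\rho)/\beta$. By Kantorovich--Rubinstein duality, $\ct'$ is $\lambda/\beta$-Lipschitz in $\mathcal W_1$. Both $\rho$ and $\ct'(\cdot|x,u)$ are dominated by multiples of $\ct(\cdot|x,u)$. So the discounted problem for $\ct'$ with $\nu=\rho$ satisfies Assumption \ref{as:W}, and $\ct'$ is atomless whenever $\ct$ is.

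The pair $h_c=J^*_\beta(c,\ct')$, $g_c=\epsilon\rho(h_c)$ solves the average-cost optimality equation, and the two problems have the same function $A_c$. For any policy $\gamma$, the function $v=J_\beta(c,\ct',\gamma)$ solves $\epsilon\rho(v)+v=c(\cdot,\gamma(\cdot))+\ct_\gamma v$. Hence $J_\infty(c,\ct,\gamma)\equiv\epsilon\rho(v)$, and
\begin{equation}\label{eq:split}
\cE_\infty(\gamma)=\epsilon\,\rho\bigl(J_\beta(c,\ct',\gamma)-J^*_\beta(c,\ct')\bigr).
\end{equation}
Apply Theorem \ref{thm:main} or Theorem \ref{thm:atomless} to $\ct'$, and then Lemma \ref{lem:avg}.
\end{proof}

We now drop minorization, as in \cite[Theorem 2.9]{ZSY}. In the setting of that theorem $\hat h$ is $L$-Lipschitz for a given $L$, so $d_{\hat h}\le L\dw$ in \eqref{eq:avg1}.

\begin{theorem}\label{thm:tv}
Suppose Assumptions \ref{as:W} and \ref{as:atom} hold, and that $x\mapsto\ct(\cdot|x,u)$ is continuous in total variation for each $u$. Then almost every $c\in\cL$ is stable and has order $2$. In particular, \eqref{eq:avg1} holds with $q=2$.
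\end{theorem}

An example is $X_{t+1}=r(X_t,U_t)+W_t$ on a compact invariant subset of $\bR^d$, where $r$ is a contraction in $x$ and $W_t$ has a density with arbitrarily small support. Policies may then have several recurrent classes.

\begin{proof}
Since $\bx$ is compact and $\lambda<1$, a solution $(g_c,h_c)$ with Lipschitz $h_c$ exists for every $c\in\cL$ \cite[Theorem 2.3 and Lemma 2.3]{ZSY}.

\smallskip\noindent\textbf{Step 1: uniqueness of the optimal occupation measure.}
Let $\mathcal M$ be the set of probability measures $\omega$ on $\bx\times\bu$ such that $\omega(\ct v-v)=0$ for all continuous $v$. Let $\omega^\gamma_{x,N}$ be the average of the laws of $(X_t,U_t)$, $0\le t<N$, under $\gamma$ started at $x$. We have $|\omega^\gamma_{x,N}(\ct v-v)|\le2\|v\|_\infty/N$. So every weak limit point as $N\to\infty$ lies in $\mathcal M$, even if $x$ and $\gamma$ vary with $N$.

On $\mathcal M$ we have $\omega(c)-g_c=\omega(A_c)\ge0$. Equality holds for the limit points generated by a $0$-greedy policy. Hence $g_c=\min_{\omega\in\mathcal M}\omega(c)$, which is concave and Lipschitz in $c$.

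Apply Lemma \ref{lem:ae} to $F(c)=g_c$. For $\Phi$, take the union of the sets $\Phi^{1/j}$, $j\ge1$, and of a countable subset of $\cL$ that is dense in $C(\bx\times\bu)$. From now on, fix $c$ satisfying \eqref{eq:twice}. If $\omega$ and $\omega'$ are both minimizers, then
\[
2g_c-g_{c+\zeta\phi}-g_{c-\zeta\phi}\ge\zeta\,|\omega(\phi)-\omega'(\phi)|.
\]
Letting $\zeta\to0$ shows that $\omega(\phi)=\omega'(\phi)$ for all $\phi\in\Phi$. So the minimizer is unique, and we call it $\omega^*$.

\smallskip\noindent\textbf{Step 2: stability.}
There are $\eta>0$ and an integer $N_1\ge1$ such that, whenever $N\ge N_1$ and $\omega^\gamma_{x,N}(A_c)\le\eta$,
\begin{equation}\label{eq:mix}
\bigl|(\omega^\gamma_{x,N}-\omega^*)(\ct w)\bigr|\le\tfrac14\spn(w)\quad\text{for all bounded measurable }w .
\end{equation}
Otherwise there would be a violating sequence with $N\to\infty$ and $\omega^\gamma_{x,N}(A_c)\to0$. By Step 1 it would converge weakly to $\omega^*$. Continuity in total variation makes the family $\{\ct w:0\le w\le1\}$ equicontinuous. By the Arzel\`a--Ascoli theorem the convergence would be uniform on this family, which is a contradiction.

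Let $v$ be bounded and measurable, with $e:=\spn(\bT_cv-v)\le\eta/16$. The operator $\bT_c$ is monotone, commutes with adding constants, and satisfies $\bT_c^Nv/N\to g_c$. Therefore $\inf(\bT_cv-v)\le g_c\le\sup(\bT_cv-v)$. For $W=v-h_c$, this gives
\[
\bigl|\min_u(A_c+\ct W)-W\bigr|=|\bT_cv-v-g_c|\le e .
\]
Let $\gamma^*$ be $0$-greedy, and let $\gamma$ attain this minimum. Then
\[
W\le\ct_{\gamma^*}W+e,\qquad W\ge A_c(\cdot,\gamma(\cdot))+\ct_\gamma W-e .
\]
Put $S=\spn(W)$ and $N=N_1+\lceil2S/\eta\rceil$. The second inequality gives $\omega^\gamma_{x,N}(A_c)\le S/N+e\le\eta$. So \eqref{eq:mix} applies to both policies. Iterate each inequality $t$ times, use $A_c\ge0$, and average over $1\le t\le N$. The result is
\[
\omega^\gamma_{x,N}(\ct W)-Ne\le W(x)\le\omega^{\gamma^*}_{x,N}(\ct W)+Ne .
\]
By \eqref{eq:mix}, $|W(x)-\omega^*(\ct W)|\le S/4+Ne$ for all $x$. Hence
\[
S\le4Ne\le4(N_1+1)e+S/2 .
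\]
Thus $c$ is stable, with $\Gamma=8(N_1+1)$ and $e_0=\eta/16$.

\smallskip\noindent\textbf{Step 3: order $2$.}
Choose $\kappa=1/j\le1/(8(\Gamma+1))$. Let $\gamma$ be $s$-greedy, and let $m$ and $\zeta$ be as in Lemma \ref{lem:compare}. Since $\cE_\infty$ is bounded, we may assume that $s$ is so small that $2\zeta\kappa\le e_0$. For $\phi=\psi\one\{u=u_0\}\in\Phi^\kappa$, put
\[
W^\phi_\pm=h_{c\pm\zeta\phi}-h_c,\qquad b^\phi_\pm=g_{c\pm\zeta\phi}-g_c.
\]
The optimality equations give the first part of \eqref{eq:hyp}, with $\beta=1$.

For the second part, fix a sign and write $c'=c\pm\zeta\phi$ and $v=\bT_ch_{c'}-g_{c'}$. Since $h_{c'}=\bT_{c'}h_{c'}-g_{c'}$, we have $|v-h_{c'}|\le\zeta\psi$. Hence $\|\ct v-\ct h_{c'}\|_\infty\le\zeta\kappa$, and
\[
\spn(\bT_cv-v)=\spn(\bT_cv-\bT_ch_{c'})\le2\zeta\kappa .
\]
Stability gives $\spn(v-h_c)\le2\Gamma\zeta\kappa$. Therefore $\spn(\ct W^\phi_\pm)\le2(\Gamma+1)\zeta\kappa\le\zeta/4$.

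Lemma \ref{lem:compare}, \eqref{eq:avgpdl} and \eqref{eq:twice} now yield
\[
\cE_\infty(\gamma)\le b=\frac1m\sum_{\phi\in\Phi^\kappa}\bigl(2g_c-g_{c+\zeta\phi}-g_{c-\zeta\phi}\bigr)\le Cs^2.\qedhere
\]
\end{proof}

\subsection{Sharpness of the Exponent and of the Hypotheses}\label{sub:lower}
Consider the discounted criterion. In each part of the next theorem, the assertion is that for all small $\delta>0$ there is a continuous $\hat c$ with $\|c-\hat c\|_\infty\le\delta$ such that every optimal policy $\hat\gamma$ of $(\ct,\hat c)$ satisfies the stated bound. The constant $C$ does not depend on $\delta$.

\begin{theorem}\label{thm:lower}
Let $\bx=[0,1]^d$, let $\nu$ be Lebesgue measure, and let $\ct$ be any kernel satisfying Assumption \ref{as:W}.

\noindent\textbf{(a).} Let $c\in\cL$ be such that some action $u_0$ is the only optimal action at one state and is not optimal at another. Then $\cE_\beta(\hat\gamma)\ge\delta^2/C$ and $\|R_c^{\hat\gamma}\|_\infty\ge\delta$. These costs form a nonempty open subset of $\cL$.

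\noindent\textbf{(b).} For the smooth cost $c(x,u)=e^{-1/x_1}\one\{u=u_0\}$, we have $\cE_\beta(\hat\gamma)\ge\delta/(C\log^2(1/\delta))$.

\noindent\textbf{(c).} Let $\bu$ instead be a compact connected metric space, let $\ct$ be weakly continuous, and let $c$ be any continuous cost with $A_c\not\equiv0$. Then $\cE_\beta(\hat\gamma)\ge\delta/C$.
\end{theorem}
\begin{proof}
For (a) and (b), put $a=A_c(\cdot,u_0)$ and define
\[
\hat c(\cdot,u_0)=c(\cdot,u_0)-\min\{a,\delta\},\qquad\hat c(\cdot,u)=c(\cdot,u)+(\delta-a)_+\quad(u\ne u_0).
\]
The function $\hat c+\beta\ct V_c-V_c$ equals $(a-\delta)_+$ at $u_0$, and $A_c+(\delta-a)_+$ at the other actions. Its minimum over actions is zero, so $V_{\hat c}=V_c$. Where $a<\delta$, the only minimizer is $u_0$. By \eqref{eq:pdl},
\begin{equation}\label{eq:lowerpt}
R^{\hat\gamma}_c\ge a\one\{a<\delta\},\qquad\text{and so}\qquad\cE_\beta(\hat\gamma)\ge\frac\delta2\,\nu\{\delta/2<a<\delta\}.
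\end{equation}

In (a), the Lipschitz function $a$ vanishes on a small ball in the cube and is bounded away from zero on a translate of that ball. For small $\delta$, each segment joining a point of the ball to its translate spends length at least $\delta/(2\|a\|_{\Lip})$ in $\{\delta/2<a<\delta\}$. By Fubini's theorem this set has measure at least $\delta/C$. The sup-norm bound follows from the intermediate value theorem. The condition on $c$ is open because $c\mapsto A_c$ is continuous in the sup norm. It can be met because $A_c=c$ whenever $\min_uc\equiv0$.

In (b), this last observation gives $a=e^{-1/x_1}$. The set in \eqref{eq:lowerpt} then has measure $1/\log(1/\delta)-1/\log(2/\delta)$.

For (c), put $a_\delta(x)=\min\{\delta,\max_uA_c(x,u)\}$ and $\hat c=c-A_c+|A_c-a_\delta|$. Then $|c-\hat c|\le\delta$ and $\hat c+\beta\ct V_c-V_c=|A_c-a_\delta|$. By connectedness, $A_c(x,\cdot)$ takes the value $a_\delta(x)$. So $V_{\hat c}=V_c$ and $A_c(x,\hat\gamma(x))=a_\delta(x)$. Hence $\cE_\beta(\hat\gamma)\ge\nu(a_\delta)\ge\delta/C$.
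\end{proof}

\begin{remark}
By \eqref{eq:split}, the bounds on $\cE_\beta$ carry over to $\cE_\infty$ when $\ct\ge\epsilon\nu$.

An error in the kernel alone also produces a quadratic loss. In (a), take $\bu=\{0,1\}$, $u_0=1$ and $\ct(\cdot|x,u)=\nu$, and let $V_c$ be nonconstant. Keep $\hat c=c$. Obtain $\cs$ by moving a fraction $\delta$ of the mass of $\ct(\cdot|x,1)$ to a minimizer $y$ of $V_c$. This lowers the $Q$-value of action $1$, relative to action $0$, by $\delta'=\beta\delta(\nu(\hat V)-\hat V(y))$. Since $\hat V\to V_c$ uniformly, $\delta'$ is of order $\delta$, and \eqref{eq:lowerpt} holds with $\delta'$ in place of $\delta$.
\end{remark}

\section{Application to Quantization and Model Learning From Data}\label{sec:learn}

In this section and the next, $\bx\subset\bR^d$ is compact and $c\in\cL$ has order $q\in[1,2]$ under the criterion in question. By Section \ref{sec:main}, for almost every cost one may take any $q<2$, and one may take $q=2$ if the kernel is atomless. Under the average criterion, this requires the hypotheses of Theorem \ref{thm:minor} or Theorem \ref{thm:tv}. The constants below do not depend on the partition or on the sample size.

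\subsection{Quantized Approximations}
Let $B_1,\dots,B_M$ be a Borel partition of $\bx$ into sets of diameter at most $\delta_M$. Choose points $y_i\in B_i$ and probability measures $\varpi_i$ on $B_i$. Write $[y]=y_i$ for $y\in B_i$. For $x\in B_i$ and $u\in\bu$, let $Z\sim\varpi_i$ and $Y\sim\ct(\cdot|Z,u)$. The quantized model of \cite[Section 3.1]{ZSY} has cost $c_M(x,u)=\Exp\,c(Z,u)$, and its kernel $\ct_M(\cdot|x,u)$ is the law of $[Y]$. Assumption \ref{as:W} gives
\begin{equation}\label{eq:quant}
\|c-c_M\|_\infty\le\|c\|_{\Lip}\delta_M,\qquad\dw(\ct,\ct_M)\le(1+\lambda)\delta_M .
\end{equation}

\begin{corollary}
Every discounted-optimal policy of $(\ct_M,c_M)$ satisfies $\cE_\beta\le C\delta_M^q$. If $\ct$ is minorized, the policy of every canonical triplet of $(\ct_M,c_M)$ satisfies $\cE_\infty\le C\delta_M^q$.
\end{corollary}
\begin{proof}
For the first claim, combine \eqref{eq:quant} with Lemma \ref{lem:greedy}. For the second, note that $\ct_M$ is minorized with the same constant as $\ct$, and use \eqref{eq:avg2}.
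\end{proof}

The bounds in \cite[Theorem 6]{KSY} and \cite[Corollaries 3.1 and 3.2]{ZSY} correspond to $q=1$. For $q=2$, the number of cells that suffices for accuracy $\varepsilon$ drops from order $\varepsilon^{-d}$ to order $\varepsilon^{-d/2}$.

\subsection{Learning the Quantized Model From Independent Transitions}
For each pair $(i,u)$, draw $N_0$ independent copies of $(Z,Y)$. Replace $c_M$ and $\ct_M$ by the empirical averages $\hat c_M$ and $\hat\ct_M$, as in \cite[Algorithm 2]{ZSY}.

\begin{corollary}
A discounted-optimal policy $\hat\gamma$ of $(\hat\ct_M,\hat c_M)$ satisfies
\[
\Exp\,\cE_\beta(\hat\gamma)\le C\Bigl(\delta_M^2+\frac{\log(MK)}{N_0}\Bigr)^{q/2}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:quant}, $\Delta\le C\delta_M+\|c_M-\hat c_M\|_\infty+d_{V_c}(\ct_M,\hat\ct_M)$. Each of the last two terms is the largest of $MK$ absolute deviations of averages of $N_0$ independent bounded variables. By Hoeffding's inequality and a union bound, its second moment is at most $C\log(MK)/N_0$. Conclude with Lemma \ref{lem:greedy} and $\Exp\Delta^q\le(\Exp\Delta^2)^{q/2}$.
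\end{proof}

With $\delta_M=O(M^{-1/d})$ and $N=MKN_0$ samples in total, optimizing over $M$ gives the rate $(\log N/N)^{q/(d+2)}$. The rate in \cite[Theorem 3.3]{ZSY} is the case $q=1$.

\section{Application to Empirical Noise Estimation}\label{sec:noise}

Let $X_{t+1}=f(X_t,U_t,W_t)$, where $f$ is known, measurable and $\lambda$-Lipschitz in $x$, with $\lambda$ as in Assumption \ref{as:W}. The $W_t$ are i.i.d.\ with unknown law $\mu$. Let $\ct$ be the resulting kernel. Let $\cs$ be the kernel obtained by replacing $\mu$ with the empirical law of $n\ge3$ samples. For every fixed Lipschitz function $v$,
\begin{equation}\label{eq:emp}
\Exp\,d_v(\ct,\cs)^2\le C\|v\|_{\Lip}^2/n .
\end{equation}
To see this, subtract a constant so that $\|v\|_\infty\le\|v\|_{\Lip}\operatorname{diam}\bx$. We use \cite[Lemma B.1]{ZSY}. It states that if a family of functions is bounded by $B$ and is $B'$-Lipschitz in an index from a compact Euclidean set, then its expected uniform deviation is at most $C(B+B')n^{-1/2}$. This bounds the mean of $d_v$. The Efron--Stein inequality bounds its variance by $C\|v\|^2_\infty/n$.

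\subsection{Discounted-cost Criterion}
\begin{corollary}
An optimal policy $\hat\gamma$ of $(\cs,c)$ satisfies $\Exp\,\cE_\beta(\hat\gamma)\le Cn^{-q/2}$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:greedy} and \eqref{eq:emp} with $v=V_c$.
\end{proof}

The rate in \cite[Theorem 4.4]{ZSY} is the case $q=1$.

\subsection{Average-cost Criterion}
As explained in \cite[Section 4.2]{ZSY}, the obstacle here is that $\hat h$ depends on the data, so \eqref{eq:emp} does not apply to it. We avoid $\hat h$ by solving logarithmically many discounted problems, in the manner of the proximal point method \cite{Roc}.

Let $k=\lceil\log n\rceil$, $\hat\bT v=\min_u(c+\cs v)$ and $\hat v_0=0$. For $0\le j<k$, let $\hat v_{j+1}$ be the unique bounded solution of
\[
\hat v_{j+1}=\hat\bT\Bigl(\tfrac1k\hat v_j+\bigl(1-\tfrac1k\bigr)\hat v_{j+1}\Bigr).
\]
Let $\tilde\gamma(x)$ minimize $(c+\cs\hat v_k)(x,\cdot)$.

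\begin{theorem}\label{thm:noise}
If $c$ is stable and has order $q$, then $\Exp\,\cE_\infty(\tilde\gamma)\le C(\log^4n/n)^{q/2}$.
\end{theorem}
\begin{proof}
Define deterministic functions $v_j$ by the same recursion, with $\bT_c$ in place of $\hat\bT$. Put $w_j=\frac1kv_j+(1-\frac1k)v_{j+1}$. The operator $\bT_c$ preserves the Lipschitz bound $\|c\|_{\Lip}/(1-\lambda)$, so all $v_j$ and $w_j$ obey that bound.

Let $S_j=\spn(v_j-h_c)$. Since $\bT_c$ is nonexpansive in span, $S_{j+1}\le\frac1kS_j+(1-\frac1k)S_{j+1}$. Thus $S_{j+1}\le S_j$, and
\[
\spn(\bT_cv_{j+1}-v_{j+1})\le\spn(v_{j+1}-w_j)=\tfrac1k\spn(v_{j+1}-v_j)\le2S_j/k .
\]
For large $n$, stability gives $S_{j+1}\le2\Gamma S_j/k\le S_j/3$. Hence $S_k\le S_0/n$.

Nonexpansiveness in the sup norm gives $\|\hat v_{j+1}-v_{j+1}\|_\infty\le\|\hat v_j-v_j\|_\infty+k\,d_{w_j}(\ct,\cs)$. So $\tilde\gamma$ is $s$-greedy with
\[
s=\spn(\ct h_c-\cs\hat v_k)\le S_k+2d_{v_k}(\ct,\cs)+2k\sum_{j<k}d_{w_j}(\ct,\cs).
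\]
By \eqref{eq:emp}, $\Exp s^2\le Ck^4/n$. This proves the claim for large $n$, and the remaining $n$ are absorbed in $C$.
\end{proof}

For the kernels of Theorems \ref{thm:minor} and \ref{thm:tv} and almost every cost, the rate is therefore $n^{-1+o(1)}$ in every dimension, with no parametric assumption on $\mu$. This answers the question raised in \cite[Section 4.2]{ZSY} for these models, using $\tilde\gamma$ in place of the average-cost plug-in policy. It does not settle that question for all models.

\section{Concluding Remarks}
With finitely many actions, the linear robustness bounds for Wasserstein regular MDPs describe exceptional costs. For almost every cost the loss is of second order in the model error, up to an arbitrarily small loss in the exponent when the kernel has atoms. The constants depend on the cost, and we have not tried to optimize their dependence on $\beta$.

Two questions remain open. We do not know whether $q=2$ is attained in Theorem \ref{thm:main} for kernels with atoms. We also do not know the typical average-cost exponent for Wasserstein contractions that are covered by neither Theorem \ref{thm:minor} nor Theorem \ref{thm:tv}.

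\appendix
\section{Technical results for the discounted-cost setting}

\subsection{Proof of Lemma \ref{lem:hash}}\label{app:hash}
Let $r=2^{-k}$, and let $z_1,\dots,z_n$ be a maximal $r$-separated subset of the closed ball of radius $4^k$ about $x_0$. By Assumption \ref{as:dim}, $n\le C_08^{kd}$. Put
\[
b_j(y)=\min\{1,(2-\dx(y,z_j)/r)_+\}.
\]
These functions are $2^k$-Lipschitz. At any point, at most $C_1=C_02^d$ of them are positive.

Let $\mathcal P$ be the set of the first $\lceil kC_1\log_2(2n)\rceil=O(k^2)$ primes. For $\ell\in\mathcal P$ and a residue $i$ modulo $\ell$, define
\[
\psi_{\ell,i}=\max\{b_j:\ j\equiv i\bmod\ell\},\qquad\text{with }\max\emptyset=0.
\]
Let $\Psi_k$ be the set of these functions. The $m$th prime is $O(m^2)$, so $|\Psi_k|\le\sum_{\ell\in\mathcal P}\ell=O(k^6)$.

Given $x$ in the ball, maximality provides $j$ with $\dx(x,z_j)\le r$. Then $\psi_{\ell,j}(x)=1$ for all $\ell\in\mathcal P$. Now let $\dx(x,y)>3r$, so that $b_j(y)=0$. If $\psi_{\ell,j}(y)>0$, then $\ell$ divides $j-j'$ for one of the at most $C_1$ indices $j'\ne j$ with $b_{j'}(y)>0$. Each such difference has at most $\log_2n$ prime divisors. Hence
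\[
\frac1{|\mathcal P|}\sum_{\ell\in\mathcal P}\psi_{\ell,j}(y)\le\frac{C_1\log_2n}{|\mathcal P|}\le\frac1k .
\]
Integrate against $\pi$ over $\{y:\dx(x,y)>3r\}$, and choose the $\ell$ with the smallest integral.\qed

\subsection{Measurability in the cost}\label{app:meas}
We show that $c\mapsto p_c(s)$ is upper semicontinuous on $\cL$. If $\|c'-c\|_\infty\le\varepsilon/(2H)$, then $\|A_{c'}-A_c\|_\infty\le\varepsilon$. So $G_s(c')\subset G_{s+\varepsilon}(c)$, and every optimal policy for $c'$ is $(s+\varepsilon)$-greedy for $c$. Hence $p_{c'}(s)\le p_c(s+\varepsilon)$.

Since $\bu$ is finite, the sets $G_{s+\varepsilon}(c)$ decrease to $G_s(c)$ as $\varepsilon\downarrow0$. Therefore $\tau_{s+\varepsilon}\uparrow\tau_s$ along every path. By bounded convergence, $p_c(s+\varepsilon)\downarrow p_c(s)$, which proves the claim.\qed

\end{document}
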